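\documentclass[letterpaper, 10 pt, conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\real}{\mathbb{R}}
\newcommand{\DD}{\mathcal{D}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\longthmtitle}[1]{\mbox{} \textit{(#1):}}
\newcommand{\oprocend}{\relax\ifmmode\else\unskip\hfill\fi\hbox{$\bullet$}}

\allowdisplaybreaks

\title{Convexity of Continuously Differentiable Penalty Functions via
  a Single Scalar Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  We give a short proof of a theorem of Srivastava and Cort\'es on the
  convexity of Fletcher's exact penalty function for convex problems
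  with affine equality constraints. The curvature of the penalty
  function in any direction is bounded below by a quadratic in one
  variable $t\in[0,1]$. Either the constant term of this quadratic
  dominates its linear term, or the quadratic dominates a perfect
  square. The argument needs no orthogonal decomposition, auxiliary
  matrix, or determinant. It covers every penalty parameter allowed by
  the original theorem, and in general more. We also derive the
  resulting rate for Nesterov's method when the iterates stay in the
  domain, and show by example that this proviso cannot be dropped.
\end{abstract}

\section{Introduction}
Smooth exact penalty functions turn a constrained problem into one
that unconstrained gradient methods can address. The transformation
may destroy convexity, and with it the usual guarantees for
accelerated methods. Srivastava and
Cort\'es~\cite[Theorem~IV.1]{PS-JC:21} found a condition on the
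objective function, and an explicit range of penalty parameters, for
which convexity is preserved. The aim of this note is to prove their
theorem as simply as possible.

\emph{Literature review:} The penalty function studied here is due to
Fletcher~\cite{RF:70}, and a general theory of its exactness is
developed in~\cite{GdP-LG:89}. That a large multiple of $A^\top A$
makes a quadratic form positive definite, provided the form is already
so on the nullspace of $A$, is a classical fact associated with
Finsler~\cite{PF:37} and Debreu~\cite{GD:52}. For Fletcher's function,
\cite[Theorems~4 and~6]{RE-MPF-DO-MAS:20} give thresholds on the
penalty parameter for the Hessian to be positive semi-definite at a
second-order KKT point. Approximate second-order points are treated
in~\cite{FG-AE-NB:22}, and \cite[Lemma~2.1]{FEC-LG-DPR:26} bounds the
smallest eigenvalue of the Hessian at approximate strong second-order
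points. These results allow nonlinear constraints, but do not address
convexity on a prescribed domain. The closest work
is~\cite{PS-JC:21} itself, which contains the only earlier proof of
the theorem that we know. That proof splits each direction along the
nullspace of the constraint matrix and its orthogonal complement,
bounds the resulting terms, and tests a $2\times2$ matrix for positive
semi-definiteness. The same splitting is used
in~\cite{RE-MPF-DO-MAS:20,FEC-LG-DPR:26}.

\emph{Statement of contributions:} We start from the same Hessian
as~\cite{PS-JC:21}, and observe that the direction need not be split.
The theorem then follows from two standard steps, the Cauchy--Schwarz
inequality and the completion of a square. The proof also shows that
one of the two terms in the denominator of the original bound can be
deleted. The convergence rate is obtained in~\cite{PS-JC:21} by citing
Nesterov's theorem~\cite{YEN:83}. We reproduce the classical argument
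for it, with no claim of novelty, to identify what it requires when
the domain is not the whole space. An example shows that the rate can
fail without this requirement.

\section{Preliminaries}\label{sec:prelim}
We use only the following elementary facts.\footnote{We write
  $\|\cdot\|$ for the Euclidean norm and the induced matrix norm,
  $e_i$ for the $i$th coordinate vector, and $\partial_i$ for the
  corresponding partial derivative. For a symmetric matrix $B$,
  $\lambda_{\min}(B)$ and $\lambda_{\max}(B)$ are the extreme
  eigenvalues, and $B\succ0$ ($B\succeq0$) means that $B$ is positive
  definite (semi-definite).}

\emph{Convex Analysis:} A twice differentiable function $F$ with
$\nabla^2F\succeq0$ on a convex set is convex on that set. It is
\emph{strongly convex} there with parameter $s>0$ if
$\nabla^2F\succeq sI$. If $F$ is convex with $L$-Lipschitz gradient on
a convex set, then for all $x,y$ in the set,
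\begin{align}\label{eq:two-sided}
  0\le F(x)-F(y)-\nabla F(y)^\top(x-y)\le\frac L2\|x-y\|^2 .
\end{align}

\emph{Projections:} For $A\in\real^{p\times n}$ of full row rank, let
\begin{align*}
  P=A^\top(AA^\top)^{-1}A,\qquad \sigma=\lambda_{\min}(AA^\top)>0 .
\end{align*}
Since $P=P^\top=P^2$, the matrix $P$ is an orthogonal projection and
$\|Pv\|^2=(Av)^\top(AA^\top)^{-1}(Av)$. Hence
\begin{align}\label{eq:P}
  \|Pv\|\le\|v\|,\qquad \sigma\|Pv\|^2\le\|Av\|^2 .
\end{align}

\section{Problem Statement}\label{sec:problem}
Let $f:\real^n\to\real$ be convex and three times differentiable, let
$\DD\subseteq\real^n$ be convex, let $A\in\real^{p\times n}$ have full
row rank, and let $b\in\real^p$. For the problem
\begin{align}\label{eq:convex}
  \min_{x\in\DD}\ f(x)\qquad\text{s.t.}\quad Ax=b,
\end{align}
Fletcher's penalty function with parameter $\epsilon>0$ is
\begin{align}\label{eq:penalty}
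  f^\epsilon(x)=f(x)-\nabla f(x)^\top r(x)+\frac1\epsilon\|Ax-b\|^2,
\end{align}
where $r(x)=A^\top(AA^\top)^{-1}(Ax-b)$. Third derivatives of $f$
enter its Hessian through the symmetric matrix
\begin{align*}
  W(x)=\sum_{i=1}^n\big(\partial_i\nabla^2f(x)\big)\,r(x)\,e_i^\top .
\end{align*}
We abbreviate
\begin{align*}
  m(x)&=\lambda_{\min}(\nabla^2f(x)-W(x)),\\
  \ell(x)&=\lambda_{\max}(\nabla^2f(x)),\\
  R(x)&=2\ell(x)-m(x),
\end{align*}
and omit the argument $x$ when it is fixed. Because $f$ is convex,
$\ell(x)=\|\nabla^2f(x)\|$.

In this notation, \cite[Theorem~IV.1]{PS-JC:21} states that, if
$m(x)>0$ for all $x\in\DD$, then $f^\epsilon$ is convex on $\DD$ for
every $\epsilon\in(0,\bar\epsilon]$, where\footnote{We read the
  minimum as an infimum if it is not attained, and a quotient with
  zero denominator as $+\infty$. Compactness of $\DD$ is not needed.}
\begin{align}\label{eq:bar}
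  \bar\epsilon=\min_{x\in\DD}\frac{2\sigma\,m(x)}{\ell(x)^2+R(x)\,m(x)} .
\end{align}
As a consequence, it asserts that Nesterov's iteration
\begin{subequations}\label{eq:algorithm}
  \begin{align}
    x_{k+1}&=y_k-\alpha\nabla f^\epsilon(y_k),\label{eq:alg-a}\\
    a_{k+1}&=\frac12\Big(1+\sqrt{4a_k^2+1}\Big),\label{eq:alg-b}\\
    y_{k+1}&=x_{k+1}+\frac{a_k-1}{a_{k+1}}(x_{k+1}-x_k),\label{eq:alg-c}
  \end{align}
\end{subequations}
with $y_0=x_0$ and $a_0=1$, satisfies
\begin{align}\label{eq:rate}
  f^\epsilon(x_k)-f^\epsilon(x^*)\le\frac{C}{(k+1)^2}
\end{align}
for a constant $C$, where $x^*$ minimizes $f^\epsilon$ and
$\nabla f^\epsilon$ is assumed Lipschitz. We prove the convexity
statement in Section~\ref{sec:domain} and treat~\eqref{eq:rate} in
Section~\ref{sec:rate}.

\section{Convexity of the Penalty Function}\label{sec:convex}
The proof distinguishes two cases according to the sign of $R(x)$. An
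example shows that both occur.

\begin{example}\longthmtitle{Change of sign of $R$}\label{ex:sign}
  Minimize $f(w,u)=e^{-u}\cosh w$ subject to $u=0$ over
  $\DD=[-1,1]\times[-\frac12,2]$. The eigenvalues of $\nabla^2f$ are
  $e^{-u\pm w}$, and $W=-u\nabla^2f$. Thus $\sigma=1$ and, on $\DD$,
  \begin{align*}
    \ell=e^{-u+|w|},\qquad m=(1+u)e^{-u-|w|}>0 .
  \end{align*}
  At the origin $R=1$, while at $(0,2)$ we have $m=3\ell$ and
  $R=-\ell$. At the latter point the denominator in~\eqref{eq:bar} is
  $-2\ell^2$, so the interval $(0,\bar\epsilon]$ is empty. \oprocend
\end{example}

\subsection{Convexity over the Domain}\label{sec:domain}
Along a line $\tau\mapsto x+\tau v$, the function $r$ is affine with
derivative $Pv$. By the product rule, the second derivative of
$\nabla f^\top r$ along this line at $\tau=0$ is
$v^\top W(x)v+2v^\top\nabla^2f(x)Pv$. Therefore~\eqref{eq:penalty}
gives
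\begin{align}\label{eq:hessian}
  v^\top\nabla^2f^\epsilon(x)v
  &=v^\top(\nabla^2f(x)-W(x))v\notag\\
  &\quad-2v^\top\nabla^2f(x)Pv+\frac2\epsilon\|Av\|^2 .
\end{align}

\begin{theorem}\longthmtitle{Convexity of the penalty
    function}\label{thm:main}
  Assume $\nabla^2f(x)-W(x)\succ0$ for all $x\in\DD$. Then
  $f^\epsilon$ is convex on $\DD$ for every $\epsilon>0$ such that
  \begin{align}\label{eq:condition}
    \epsilon\le\frac{2\sigma\,m(x)}{\ell(x)^2}
    \quad\text{for all $x\in\DD$ with $R(x)>0$}.
  \end{align}
  In particular, this holds for every $\epsilon\in(0,\bar\epsilon]$.
\end{theorem}
\begin{IEEEproof}
  Fix $x\in\DD$ and a unit vector $v$, and let $t=\|Pv\|\le1$.
  By~\eqref{eq:hessian}, the Cauchy--Schwarz inequality,
  and~\eqref{eq:P},
  \begin{align}\label{eq:key}
    v^\top\nabla^2f^\epsilon(x)v\ \ge\ m-2\ell t+\frac{2\sigma}{\epsilon}\,t^2 .
  \end{align}
  If $R\le0$, the right-hand side is at least $m-2\ell\ge0$. If $R>0$,
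  then $2\sigma/\epsilon\ge\ell^2/m$, so it is at least
  $(m-\ell t)^2/m\ge0$. Hence $f^\epsilon$ is convex on $\DD$.
  Finally, wherever $R>0$, deleting $Rm$ from the denominator
  in~\eqref{eq:bar} gives $\bar\epsilon\le2\sigma m/\ell^2$.
\end{IEEEproof}

\begin{remark}\longthmtitle{Comparison with the original proof}
  The proof in~\cite{PS-JC:21} splits $v$ before estimating the mixed
  term of~\eqref{eq:hessian}. For a unit vector, this bounds the term
  by $2\ell t\,(t+\sqrt{1-t^2})$, whereas the direct estimate is
  $2\ell t$. The extra factor is at least $1$, and it accounts for
  both the $2\times2$ matrix in that proof and the term $Rm$
  in~\eqref{eq:bar}. Omitting the splitting thus shortens the argument
  and improves its conclusion. In Example~\ref{ex:sign},
  $2\sigma m/\ell^2=2(1+u)e^{u-3|w|}\ge e^{-7/2}$ on $\DD$, so
  Theorem~\ref{thm:main} applies to every $\epsilon\in(0,e^{-7/2}]$.
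  \oprocend
\end{remark}

The convexity statements of~\cite[Corollaries~IV.2
and~IV.3]{PS-JC:21} follow in the same way.

\begin{corollary}\longthmtitle{Strong convexity}
  Assume $\nabla^2f(x)-W(x)\succeq cI$ on $\DD$, let $s\in(0,c)$, and
  put $d=c-s$. If $\epsilon>0$ satisfies
  $\epsilon\le2\sigma d/\ell(x)^2$ for all $x\in\DD$ with
  $2\ell(x)>d$, then $f^\epsilon$ is strongly convex on $\DD$ with
  parameter $s$. In particular, this holds if
  \begin{align*}
    0<\epsilon\le\min_{x\in\DD}\frac{2\sigma d}{\ell(x)^2+(2\ell(x)-d)\,d}.
  \end{align*}
\end{corollary}
\begin{IEEEproof}
  By~\eqref{eq:key},
  $v^\top\nabla^2f^\epsilon(x)v-s\ge d-2\ell t+2\sigma t^2/\epsilon$.
  Conclude as in Theorem~\ref{thm:main}, with $d$ in place of $m$ and
  $2\ell-d$ in place of $R$.
\end{IEEEproof}

\begin{corollary}\longthmtitle{Linear and quadratic objectives}
  If $f$ is linear, then $f^\epsilon$ is convex on $\real^n$ for all
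  $\epsilon>0$. If $f$ is quadratic with Hessian $Q\succ0$, then
  $f^\epsilon$ is convex on $\real^n$ for
  $0<\epsilon\le2\sigma\lambda_{\min}(Q)/\lambda_{\max}(Q)^2$.
\end{corollary}
\begin{IEEEproof}
  For linear $f$, only the last term of~\eqref{eq:hessian} remains.
  For quadratic $f$, we have $W=0$, so Theorem~\ref{thm:main} applies
  with $m=\lambda_{\min}(Q)$ and $\ell=\lambda_{\max}(Q)$.
\end{IEEEproof}

For $Q=I$, condition~\eqref{eq:condition} reads $\epsilon\le2\sigma$,
while $\bar\epsilon=\sigma$. The larger range is exact in this case.
Indeed, if $q\ne0$ satisfies $AA^\top q=\sigma q$ and $v=A^\top q$,
then~\eqref{eq:hessian} equals $(2\sigma/\epsilon-1)\|v\|^2$.

\subsection{Convergence Rate for Iterates in the Domain}\label{sec:rate}
Nesterov's theorem concerns functions that are convex on all of
$\real^n$. When convexity is known only on $\DD$, the appeal to it
in~\cite{PS-JC:21} tacitly requires the iterates to remain in $\DD$.
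The next statement makes this explicit. Its proof is the classical one
of~\cite{YEN:83}, arranged as in~\cite{AB-MT:09}.

\begin{proposition}\longthmtitle{Accelerated convergence}\label{prop:rate}
  In the setting of Theorem~\ref{thm:main}, let $\nabla f^\epsilon$ be
  $L$-Lipschitz on $\DD$, let $0<\alpha\le1/L$, and let $x^*$ minimize
  $f^\epsilon$ on $\DD$. If the iterates of~\eqref{eq:algorithm} lie
  in $\DD$, as is automatic for $\DD=\real^n$, then~\eqref{eq:rate}
  holds for all $k\ge1$ with $C=2\|x_0-x^*\|^2/\alpha$.
\end{proposition}
\begin{IEEEproof}
  Write $g_k=\nabla f^\epsilon(y_k)$,
  $\delta_k=f^\epsilon(x_k)-f^\epsilon(x^*)$, and
  $z_k=a_ky_k-(a_k-1)x_k-x^*$. By~\eqref{eq:alg-a}
  and~\eqref{eq:alg-c}, $z_{k+1}=z_k-\alpha a_kg_k$.
  Theorem~\ref{thm:main} allows us to use both sides
  of~\eqref{eq:two-sided} at $y_k$. For all $x\in\DD$, they give
  \begin{align*}
    f^\epsilon(x_{k+1})-f^\epsilon(x)\le g_k^\top(y_k-x)-\frac\alpha2\|g_k\|^2 .
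  \end{align*}
  Add the cases $x=x_k$ and $x=x^*$ with weights $a_k(a_k-1)$ and
  $a_k$ to get
  \begin{align*}
    a_k^2\delta_{k+1}-a_k(a_k-1)\delta_k
    &\le a_kg_k^\top z_k-\frac\alpha2a_k^2\|g_k\|^2\\
    &=\frac{\|z_k\|^2-\|z_{k+1}\|^2}{2\alpha}.
  \end{align*}
  Since $a_0=1$ and $a_{k+1}(a_{k+1}-1)=a_k^2$, these inequalities
  telescope to $a_{k-1}^2\delta_k\le\|x_0-x^*\|^2/(2\alpha)$.
  By~\eqref{eq:alg-b}, $a_{k+1}\ge a_k+\frac12$, so
  $a_{k-1}\ge(k+1)/2$ and the result follows.
\end{IEEEproof}

The requirement on the iterates cannot be dropped, even if
$x_0\in\DD$, $\epsilon\le\bar\epsilon$, and $\nabla f^\epsilon$ is
globally Lipschitz.

\begin{example}\longthmtitle{Momentum can leave the domain}
  Let $\phi$ be the convolution of
  $u\mapsto\min\{u,\max\{\frac34-u,0\}\}$ with a smooth, even
  probability density supported in $[-\frac18,\frac18]$. Then
  $|\phi'|\le1$, $\phi(u)=u$ for $u\le\frac14$, $\phi(u)=0$ for
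  $u\ge1$, and $0\le\phi(u)\le u$ for $u\ge0$. Define a smooth
  function $\psi$ by $\psi(0)=\psi'(0)=0$ and
  $\psi''(u)=2-\phi(u)/u\in[1,2]$, with $\psi''(0)=1$. Minimize
  $f(w,u)=\frac12w^2+\psi(u)$ subject to $u=0$ over
  $\DD=[-200,\frac14]^2$.

  On $\DD$ we have $\nabla^2f=I$ and $W=0$, so $\bar\epsilon=1$. For
  $\epsilon=1$,
  \begin{align*}
    f^\epsilon(w,u)&=\tfrac12w^2+\psi(u)-u\psi'(u)+u^2\\
    &=\tfrac12w^2+\int_0^u\phi(\tau)\,d\tau .
  \end{align*}
  This function has a $1$-Lipschitz gradient on $\real^2$, and its
  only global minimizer is the origin, which is interior to $\DD$.

  Run~\eqref{eq:algorithm} from $(0,-100)$ with $\alpha=\frac9{10}$.
  The first coordinate stays zero, so we identify the iterates with
  their second coordinates. We find $x_1=y_1=-10$, $x_2=-1$, and
  $y_2=-1+9(a_1-1)/a_2>1$, because $a_1>1.6$ and $a_2<2.2$. Whenever
  $y_k\ge\max\{1,x_k\}$, the gradient at $y_k$ vanishes, and so
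  $y_{k+1}\ge x_{k+1}=y_k\ge1$. By induction, $x_k\ge1$ for all
  $k\ge3$. The left-hand side of~\eqref{eq:rate} is then at least
  $\int_0^{1/4}\tau\,d\tau=\frac1{32}$, so no constant $C$ works.
  \oprocend
\end{example}

\section{Conclusions}
The convexity theorem of Srivastava and Cort\'es follows from the
scalar inequality~\eqref{eq:key}, which bounds each of the three terms
of the Hessian once. The same inequality gives a simpler and less
restrictive condition on the penalty parameter, and it also yields
strong convexity. The accelerated rate follows by the classical
argument as long as the iterates remain in the domain. It would be of
interest to find an equally direct estimate for penalty functions that
handle inequality constraints.

\end{document}
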